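# How much independence do linear non-Gaussian structural equation models need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The OptLiNGAM algorithm of Oh, Han and Park (2025) learns a linear non-Gaussian acyclic model (LiNGAM) using regressions whose size depends only on the indegree. It still assumes that all $p$ errors are mutually independent. We ask whether this assumption can be made local as well, so that only any $k$ errors at a time are independent. Among models with indegree at most $d$ and non-Gaussian errors of finite variance, the graph is identifiable when $k\ge 12d$, whatever $p$ is. It is not identifiable in general when $k\le (d+1)/2$, even for smooth sub-Gaussian errors. For unrestricted graphs on $p\ge3$ nodes, the least sufficient $k$ is $\lfloor p/2\rfloor+1$ or $\lfloor p/2\rfloor+2$. The positive results need neither faithfulness nor generic error distributions.

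## 1. Main Objectives and Outline

**Main Objectives**

- Show that the order of independence needed to identify finite-variance LiNGAMs of indegree at most $d$ is $\Theta(d)$, uniformly in the number of nodes.
- Locate the threshold for unrestricted graphs to within one.
- Give an estimator that is consistent under these weaker assumptions, for fixed $p$ and finite fourth moments.

**Outline**

- Introduction
- Recent Works on LiNGAMs
- New Properties of LiNGAMs
- Proposed Algorithm
- Discussion, with all proofs in the appendices

## 2. Introduction

### Definitions

- $G$ is a directed acyclic graph (DAG) on $V=\{1,\dots,p\}$, with $p\ge3$. The parent set of node $j$ is $\mathrm{Pa}(j)$, and the indegree of $G$ is $\max_j|\mathrm{Pa}(j)|$.
- A random vector is **$k$-wise independent** if any $k$ or fewer of its coordinates are mutually independent.
- Constants count as Gaussian variables.
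- The **weight** of a vector is its number of nonzero entries.
- $e_{j,C}$ is the population least squares residual of $X_j$ on $X_C$.

### Definition of $k$-wise LiNGAMs

A linear structural equation model (SEM) on $G$ is

$$X=BX+\epsilon,\qquad\text{equivalently}\qquad X=A\epsilon,\quad A=(I-B)^{-1},$$

where $B_{j\ell}\neq0$ exactly when $\ell\in\mathrm{Pa}(j)$. It is a **$k$-wise LiNGAM** if $\epsilon$ is $k$-wise independent and every $\epsilon_j$ is non-Gaussian. The usual LiNGAM is the case $k=p$.

For $1\le d\le p-1$, let $k^*(p,d)$ be the least $k$ such that the law of $X$ determines $G$ among $k$-wise LiNGAMs with finite variances and indegree at most $d$.

### A Question Raised by OptLiNGAM

Each test in OptLiNGAM compares two scalar residuals, computed from at most $d+2$ observed variables. The tests are local in the observed variables but not in the errors, because one residual can mix almost all of them.

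For example, take the chain $X_j=\epsilon_1+\dots+\epsilon_j$, with error density $2^{-p}(1+x_1\cdots x_p)$ on $[-1,1]^p$. The errors are uniform and $(p-1)$-wise independent. Here $e_{p,\{1\}}=\epsilon_2+\dots+\epsilon_p$, and

$$\mathbb E\big[X_1\,e_{p,\{1\}}^{\,p-1}\big]=(p-1)!\,3^{-p}\neq0 .$$

So even with infinite data, the first step of OptLiNGAM rejects the only source node.

**Question.** Is the graph lost in such a model, or does only the algorithm fail? How large must $k$ be, and does the indegree control it?

## 3. Recent Works on LiNGAMs

### Model Identifiability

- Shimizu et al. (2006) identify the graph through the uniqueness of independent component analysis (Comon, 1994), which rests on the Darmois–Skitovich theorem. Kagan, Linnik and Rao (1973, Chapter 10) treat non-square mixing matrices.
- Comon's theorem allows a competing representation to be only pairwise independent. The true errors must be mutually independent.
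- The high-dimensional methods of Wang and Drton (2020), Zhao et al. (2022) and Oh et al. (2025) also assume mutual independence.

### Strategies for Dependent Errors

- Mesters and Zwiernik (2024) identify the mixing matrix when the $r$-th cumulant tensor of the errors is diagonal, with at most one zero on the diagonal. This covers $k$-wise independent errors that have nonzero cumulants of a common order $3\le r\le k$.
- Ribot, Seigal and Zwiernik (2025) obtain identifiability from pairwise mean independence, for generic higher cumulants. They also discuss $k$-wise independence.
- Mesters, Ribot, Seigal and Zwiernik (2026) give a generic result for causal orderings under mean independence. They also show that LiNGAM algorithms can fail at the population level when the errors are dependent.

These works weaken independence by asking more of the errors than non-Gaussianity. To our knowledge, no threshold on $k$ was known for arbitrary non-Gaussian errors.

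## 4. New Properties of LiNGAMs

### Uniqueness of Mixing Directions

**Proposition 1.** *Let $A\in\mathbb R^{p\times q}$ and $\tilde A\in\mathbb R^{p\times\tilde q}$ have rank $p$. Let $\epsilon$ be $k$-wise independent and $\tilde\epsilon$ be $\tilde k$-wise independent, with $k\le q$ and $\tilde k\le\tilde q$. Suppose that $A\epsilon$ and $\tilde A\tilde\epsilon$ have the same law and that*

$$(q-k)+(\tilde q-\tilde k)\le p-3 .$$

*Then every nonzero column of $A$ whose error is non-Gaussian is proportional to a column of $\tilde A$.*

- No moments are assumed. The case $q>p$ covers the mixing matrices of models with latent confounders.
- The number 3 comes from a Sylvester–Gallai theorem in real projective 3-space. Using such theorems to bound the rank of an identity is an idea from circuit complexity (Dvir and Shpilka, 2007; Kayal and Saraf, 2009).

### Short Relations between Two Sets of Errors

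For an orthogonal $q\times q$ matrix $O$, define

$$\mathcal C=\{(t,Ot):t\in\mathbb R^q\}\subset\mathbb R^{2q}.$$

If $\tilde\xi=O\xi$, each element of $\mathcal C$ records a relation $\langle t,\xi\rangle=\langle Ot,\tilde\xi\rangle$. A **circuit** is a nonzero element of $\mathcal C$ whose support is minimal under inclusion.

**Proposition 2.** *Let $\xi$ and $\tilde\xi=O\xi$ be centered and $k$-wise independent, with finite variances. Suppose that every $\xi_i$ is non-Gaussian. Let $u,w$ be non-proportional circuits whose supports together contain at most $k-1$ coordinates in each half of $\mathbb R^{2q}$. Then their supports are disjoint.*

- Two different sparse SEMs for the same law give more short relations than can be disjoint. This is how the indegree enters.

### Two Rotations that Are Both $k$-wise Independent

**Proposition 3.** *Let $O$ be orthogonal, and suppose that there is no $t\ne0$ for which both $t$ and $Ot$ have weight at most $k$. Then there is a centered random vector $\xi$ with identity covariance such that:*

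1. *$\xi$ and $O\xi$ are both $k$-wise independent;*
2. *all their coordinates have the same non-Gaussian law;*
3. *$\xi$ has a smooth density lying between $1/2$ and $3/2$ times the standard Gaussian density.*

### Example

Let $\eta$ be uniform on the eight vectors in $\{\pm1\}^4$ whose coordinates have product $1$. It is 3-wise independent. Let $O=I-\frac12\mathbf 1\mathbf 1^\top$, which is orthogonal.

- $O$ fixes the six vectors with coordinate sum zero, and it swaps $\mathbf 1$ with $-\mathbf 1$.
- Let $\xi=\eta+Z$ with an independent $Z\sim N(0,I)$. Then $O\xi$ and $\xi$ have the same law, with 3-wise independent non-Gaussian coordinates.
- Hence $p-3$ cannot be replaced by $p-2$ in Proposition 1.

### Graph Identification

**Theorem 4.** *Let $X=BX+\epsilon$ be a $k$-wise LiNGAM. Let $X=\tilde BX+\tilde\epsilon$ be any acyclic linear SEM with $k$-wise independent errors. Then $\tilde B=B$ in each of the following cases:*

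*(i) $k\ge\lfloor p/2\rfloor+2$;*

*(ii) $X$ has finite variances, both graphs have indegree at most $d$, where $d\ge1$, and $k\ge12d$.*

- Two models with the same law can always be realized on the same $X$, by setting $\tilde\epsilon=(I-\tilde B)X$.
- Nothing is assumed about the outdegree, depth, edge strengths or conditioning.
- The chain of Section 2 is identifiable for every $p\ge5$, by (i).

## 5. Proposed Algorithm

### Dependency Score

Fix $2\le k\le p$. For a DAG $H$, write $e_j=e_{j,\mathrm{Pa}_H(j)}$. For $S\subset V$ with $|S|=k$, define

$$T(H,S)^2=\mathbb E_Z\Big|\varphi_{e_S}(Z)-\prod_{j\in S}\varphi_{e_j}(Z_j)\Big|^2,\qquad Z\sim N(0,I_k),$$

where $\varphi$ denotes a characteristic function. This is the Gaussian-kernel measure of joint dependence of Pfister et al. (2018). It vanishes exactly when the residuals in $S$ are mutually independent.

Let $\widehat T$ be the same quantity computed from the empirical law of the fitted residuals. In place of the count of failed pairwise tests used by Oh et al. (2025), set

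$$\widehat{\mathcal S}_k(H)=\#\{S:|S|=k,\ \widehat T(H,S)>n^{-1/4}\}.$$

### Algorithm

**Input:** $n$ i.i.d. samples and the order $k$.

**Step (1): Candidates.** If $k\ge\lfloor p/2\rfloor+2$, take all DAGs on $V$. Otherwise take those with indegree at most $\lfloor k/12\rfloor$.

**Step (2): Scores.** Compute $\widehat{\mathcal S}_k(H)$ for each candidate $H$.

**Return:** a candidate $\widehat G$ with the fewest edges among those with the smallest score.

### Theoretical Results

**Theorem 5: Consistency.** *Consider a fixed $k$-wise LiNGAM with finite fourth moments and indegree at most $d$, where $d\ge1$. If $k\ge\min\{12d,\lfloor p/2\rfloor+2\}$, then $P(\widehat G=G)\to1$ as $n\to\infty$.*

**Lemma 6: Lower Bound for an Arbitrary Estimator.** *Let $1\le d\le p-1$ and $1\le k\le(d+1)/2$. There are two $k$-wise LiNGAMs with the same law of $X$ such that:*

- *both graphs are complete on the same $d+1$ nodes and have no other edges;*
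- *every edge of one graph is reversed in the other;*
- *the errors are sub-Gaussian with smooth densities, and $\mathrm{Cov}(X)$ is as close to $I$ as desired.*

*Hence, at every sample size, any estimator errs with probability at least $1/2$ in one of the two models.*

**Corollary 7: Optimal Order of Independence.** *For $p\ge3$ and $1\le d\le p-1$,*

$$\Big\lfloor\frac{d+1}2\Big\rfloor+1\;\le\;k^*(p,d)\;\le\;\min\Big\{12d,\ \Big\lfloor\frac p2\Big\rfloor+2\Big\}.$$

*In particular, $k^*(p,d)=\Theta(d)$ uniformly in $p$, and*

$$k^*(p,p-1)\in\{\lfloor p/2\rfloor+1,\ \lfloor p/2\rfloor+2\}.$$

*The larger value occurs for $p=4$.*

### Comparison to Existing Results

| Result | Independence assumed | Other conditions |
|---|---|---|
| **Theorem 4(i)** | $(\lfloor p/2\rfloor+2)$-wise | Non-Gaussianity |
| **Theorem 4(ii)** | $12d$-wise | Non-Gaussianity, finite variances, indegree $\le d$ |
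| Shimizu et al. (2006) | Mutual | Non-Gaussianity |
| Mesters and Zwiernik (2024) | Diagonal $r$-th cumulant tensor | Nonzero $r$-th cumulants for all but one error |
| Ribot et al. (2025) | Pairwise mean independence | Generic cumulants |

- The last two rows can assume less independence than Theorem 4. Lemma 6 shows that at fixed $k$, with $p$ and $d$ large, some condition beyond non-Gaussianity is unavoidable.

## 6. Discussion

**Summary**

- For finite-variance LiNGAMs, the indegree controls how many errors must be jointly independent.
- Without sparsity, the threshold is half the number of nodes, up to an additive constant.

**Future works**

- The bounds leave one value of $k$ undecided for unrestricted graphs with $p\ne4$. They leave the constant between $1/2$ and $12$ for sparse graphs.
- The estimator searches exhaustively. We give no sample complexity bound and no experiments. Whether $n\asymp d\log(p/d)$ remains attainable under $O(d)$-wise independence is open.

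## Reference

- Comon, P. (1994). Independent component analysis, a new concept? *Signal Processing*, 36, 287–314.
- Dvir, Z., & Shpilka, A. (2007). Locally decodable codes with two queries and polynomial identity testing for depth 3 circuits. *SIAM Journal on Computing*, 36, 1404–1434.
- Hansen, S. (1965). A generalization of a theorem of Sylvester on the lines determined by a finite point set. *Mathematica Scandinavica*, 16, 175–180.
- Kagan, A. M., Linnik, Yu. V., & Rao, C. R. (1973). *Characterization Problems in Mathematical Statistics*. Wiley.
- Kayal, N., & Saraf, S. (2009). Blackbox polynomial identity testing for depth 3 circuits. *FOCS*.
- Mesters, G., Ribot, A., Seigal, A., & Zwiernik, P. (2026). Causal discovery under mean independence and linearity. arXiv:2605.04381.
- Mesters, G., & Zwiernik, P. (2024). Non-independent components analysis. *Annals of Statistics*, 52. arXiv:2206.13668.
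- Motzkin, T. (1951). The lines and planes connecting the points of a finite set. *Transactions of the AMS*, 70, 451–464.
- Oh, S., Han, S., & Park, G. (2025). Optimal estimation of linear non-Gaussian structure equation models. *AISTATS*, PMLR 258, 748–756.
- Pfister, N., Bühlmann, P., Schölkopf, B., & Peters, J. (2018). Kernel-based tests for joint independence. *JRSS B*, 80, 5–31.
- Ribot, A., Seigal, A., & Zwiernik, P. (2025). Beyond independent component analysis: identifiability and algorithms. arXiv:2510.07525.
- Shimizu, S., Hoyer, P. O., Hyvärinen, A., & Kerminen, A. (2006). A linear non-Gaussian acyclic model for causal discovery. *JMLR*, 7, 2003–2030.
- Wang, Y. S., & Drton, M. (2020). High-dimensional causal discovery under non-Gaussianity. *Biometrika*, 107, 41–59.
- Zhao, R., He, X., & Wang, J. (2022). Learning linear non-Gaussian directed acyclic graph with diverging number of nodes. *JMLR*, 23(269), 1–34.

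## Appendix A - Classical Tools

For a random variable, $\psi$ denotes the continuous logarithm of its characteristic function near $0$, with $\psi(0)=0$. A function is **locally polynomial** if it agrees with a polynomial near $0$.

**Marcinkiewicz–Cramér theorem** (see Kagan et al., 1973). *If $\sum_a\psi_a(c_as)$ is locally polynomial, where the sum is finite and every $c_a$ is real and nonzero, then every $\psi_a$ belongs to a Gaussian law.*

The sum is the log-characteristic function of a linear combination of independent copies. So this statement does not require the original variables to be independent.

**Motzkin's theorem** (Motzkin, 1951; Hansen, 1965, in all dimensions). *Let a finite set $R$ span real projective 3-space. Then some plane $\Pi$ is spanned by points of $R$ and has all but one of the points of $R\cap\Pi$ on a line.*

The next two lemmas are standard.

**Lemma A.1.** *Let $v_1,\dots,v_r$ be nonzero, pairwise non-proportional linear forms on a finite-dimensional real vector space. Let $g_1,\dots,g_r$ be continuous near $0$. If $\sum_ag_a(v_a(t))$ is locally polynomial, then so is each $g_a$.*

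*Proof.* Let $D$ bound the degree of the polynomial, and fix $a$. Choose vectors $h_1,\dots,h_r$ with $v_a(h_b)=1$ for all $b$, and $v_b(h_b)=0$ for $b\ne a$.

Take one finite difference with step $\eta h_b$ for each $b\ne a$, and $D+1$ differences with step $\eta h_a$. This removes the polynomial and every term except the $a$-th. It leaves $\Delta_\eta^{r+D}g_a=0$ near $0$ for all small $\eta$. By Fréchet's theorem, a continuous function with this property is locally polynomial. ∎

**Lemma A.2** (Shimizu et al., 2006). *Let $A,\tilde A$ be the mixing matrices of two acyclic linear SEMs. If $\tilde A^{-1}A$ has exactly one nonzero entry in each row and column, then $B=\tilde B$.*

*Proof.* There is a permutation $\pi$ such that row $j$ of $I-\tilde B$ is a multiple of row $\pi(j)$ of $I-B$. The diagonal of $I-\tilde B$ is nonzero, so either $\pi(j)=j$ or $j\to\pi(j)$ is an edge of $G$. Acyclicity forces $\pi$ to be the identity. The unit diagonals then force every multiple to be $1$. ∎

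## Appendix B - Proof of Proposition 1

Call the columns of $A$ **red** and those of $\tilde A$ **blue**, and list them all as $v_a$. Let $\psi_a$ belong to the corresponding error. Put $g_a=\psi_a$ for a red column and $g_a=-\psi_a$ for a blue column. Near $0$, define

$$\Phi(t)=\sum_ag_a(\langle v_a,t\rangle).$$

Call a subspace $F\subset\mathbb R^p$ **null** if the restriction of $\Phi$ to $F^\perp$ is locally polynomial.

**Step 1: A subspace containing at least $q-k$ red and $\tilde q-\tilde k$ blue columns is null.**

For $t\in F^\perp$, the form $\langle t,A\epsilon\rangle$ involves at most $k$ errors, and $\langle t,\tilde A\tilde\epsilon\rangle$ involves at most $\tilde k$. Both characteristic functions therefore factorize. They are equal, so $\Phi=0$ near $0$ on $F^\perp$.

**Step 2: If $F$ is not null and $\dim F\le p-4$, some red column $v\notin F$ makes $F+\mathbb Rv$ not null. The same holds for blue.**

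By symmetry it suffices to treat red. Work in the projective space of $\mathbb R^p/F$, which has dimension at least 3. Each column outside $F$ defines a point of this space.

For a point $z$, let $\Phi_z$ be the sum of the terms of $\Phi|_{F^\perp}$ whose columns define $z$. It is a function of one linear form. Call $z$ **active** if $\Phi_z$ is not locally polynomial. Call it **red** if at least one red column defines it. Since $F$ is not null, an active point exists.

Suppose, for a contradiction, that $F+\mathbb Rv$ is null for every red $v\notin F$. We claim that for every red point $x$ and active point $z\ne x$, the line $\ell$ through them has two properties:

- **(a)** $\ell\setminus\{x\}$ contains at least two active points;
- **(b)** $\ell\setminus\{x\}$ contains an active red point.

Let $v$ be a red column defining $x$, and restrict to $(F+\mathbb Rv)^\perp$. The forms of two points other than $x$ become proportional exactly when those points are collinear with $x$. By Lemma A.1, the restriction of $\sum_{y\in\ell\setminus\{x\}}\Phi_y$ is locally polynomial. This remains true after the inactive points are dropped.

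The form of $z$ is nonzero on this subspace, so the restriction of $\Phi_z$ is not locally polynomial. This proves (a). If (b) failed, every column in the remaining sum would be blue. The Marcinkiewicz–Cramér theorem would make all their errors Gaussian, and $z$ would be inactive. This proves (b).

Let $R$ be the set of active red points. We show that $R$ spans the projective space.

- The red points span it, because $A$ has rank $p$.
- Fix an active point $z$. By (a), every red point other than $z$ lies on a line through two active points. So the active points span it.
- By (b), applied to $z$ and any other red point, there is some $x_0\in R$.
- By (b) again, every active point other than $x_0$ lies on a line joining $x_0$ to another point of $R$. So $R$ spans it.

Apply Motzkin's theorem to the points of $R$ in a 3-space spanned by four of them. We obtain a plane $\Pi$ with

$$R\cap\Pi=\{x\}\cup Y,$$

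where $Y$ lies on a line $\ell_0$ that misses $x$, and $|Y|\ge2$. Take distinct $y_1,y_2\in Y$.

By (a), the line $xy_1$ contains an active point $z\notin\{x,y_1\}$. Then $z\notin\ell_0$. By (b), the line $y_2z$ contains a point of $R$ other than $y_2$. This line lies in $\Pi$ and meets $\ell_0$ only at $y_2$, so that point is $x$.

Thus $y_1$ and $y_2$ both lie on the line $xz$. This puts $x$ on $\ell_0$, a contradiction.

**Step 3: Conclusion.**

Suppose that $F=\{0\}$ is not null. Use Step 2 to add $q-k$ red columns and then $\tilde q-\tilde k$ blue columns, one at a time. There are at most $p-3$ additions, so $\dim F\le p-4$ before each one. The resulting subspace is not null, which contradicts Step 1.

Hence $\Phi$ is locally polynomial. By Lemma A.1, so is the sum of the terms in each class of proportional nonzero columns. If a class has no blue column, the Marcinkiewicz–Cramér theorem makes all its errors Gaussian. ∎

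## Appendix C - Proof of Proposition 2

Index the coordinates of $(\xi,\tilde\xi)$ by $a\in\{1,\dots,2q\}$. Each $\psi_a$ is continuously differentiable near $0$, and $\psi_a'(0)=0$. For $y\in\mathcal C$ near $0$, put $\Gamma(y)=(\psi_a'(y_a))_a$.

**Step 1: If $y=(t,Ot)$ has weight at most $k-1$ in each half, the real and imaginary parts of $\Gamma(y)$ lie in $\mathcal C$.**

Write $U=\langle t,\xi\rangle=\langle Ot,\tilde\xi\rangle$. For each $j$, the coordinates of $\xi$ indexed by $\operatorname{supp}(t)\cup\{j\}$ are independent. Hence

$$\frac{\mathrm i\,\mathbb E[\xi_je^{\mathrm iU}]}{\mathbb E[e^{\mathrm iU}]}=\psi_j'(t_j).$$

The same argument applies to $\tilde\xi$. So the two halves of $\Gamma(y)$ are

$$\frac{\mathrm i\,\mathbb E[\xi e^{\mathrm iU}]}{\mathbb E[e^{\mathrm iU}]}\qquad\text{and}\qquad\frac{\mathrm i\,\mathbb E[\tilde\xi e^{\mathrm iU}]}{\mathbb E[e^{\mathrm iU}]}.$$

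The second is $O$ times the first.

**Step 2: A shared coordinate has a locally polynomial $\psi'$.**

An element of $\mathcal C$ supported inside the support of a circuit is a multiple of that circuit. Otherwise, subtracting a suitable multiple would give a smaller nonempty support.

Suppose that $a_0$ lies in the supports of both $u$ and $w$. Let $S$ be the set of $a$ for which $(u_a,w_a)$ is a nonzero multiple of $(u_{a_0},w_{a_0})$. Then $S\subset\operatorname{supp}u\cap\operatorname{supp}w$. This intersection is a proper subset of $\operatorname{supp}u$, because $u$ and $w$ are not proportional.

So no nonzero element of $\mathcal C$ is supported in $S$. Equivalently, the coordinate projection of $\mathcal C^\perp$ onto $\mathbb R^S$ is surjective. Choose $\lambda\in\mathcal C^\perp$ with $\lambda_{a_0}=1$ and $\lambda_a=0$ on $S\setminus\{a_0\}$.

Step 1 applies to $\alpha u+\beta w$ for all small $\alpha,\beta$, and gives

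$$\sum_a\lambda_a\psi_a'(\alpha u_a+\beta w_a)=0 .$$

Group the terms by proportional linear forms in $(\alpha,\beta)$. The group of $a_0$ contributes only $\psi'_{a_0}$. By Lemma A.1, $\psi_{a_0}'$ is locally polynomial.

**Step 3: Conclusion.**

For small $s$, the vector $\Gamma(su)$ is supported inside $\operatorname{supp}u$. By Step 1 it is a complex multiple of $u$, so

$$\psi_a'(su_a)=\frac{u_a}{u_{a_0}}\,\psi'_{a_0}(su_{a_0}).$$

The first half of $u$ is nonzero. For any $a$ in its support, $\psi_a$ is therefore locally polynomial. Then $\xi_a$ is Gaussian, a contradiction. ∎

## Appendix D - Proofs of Theorems 4 and 5

**Theorem 4(i).** Take $k=\lfloor p/2\rfloor+2$, which is at most $p$. Then $2(p-k)\le p-3$. By Proposition 1, each column of $A$ is proportional to a column of $\tilde A$. Both matrices are invertible, so Lemma A.2 applies.

**Theorem 4(ii).** Center $X$. The errors $\epsilon_j$ are uncorrelated and non-constant, so $\mathrm{Cov}(X)$ is nonsingular. Scale both error vectors to unit variances:

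$$\xi=WX,\qquad\tilde\xi=\tilde WX .$$

Every row of $W$ and $\tilde W$ has weight at most $d+1$. Both vectors have identity covariance, so $O=\tilde WW^{-1}$ is orthogonal.

If $O$ is a signed permutation, Lemma A.2 finishes the proof. Otherwise, delete every row and column of $O$ containing an entry $\pm1$. Such an entry is the only nonzero entry in its row and column. What remains is an orthogonal $q\times q$ matrix $O_0$, with $q\ge2$.

The retained errors satisfy $\tilde\xi_0=O_0\xi_0$, and the retained rows satisfy $\tilde W_0=O_0W_0$. Let $\mathcal C$ be the space associated with $O_0$. Every nonzero element of $\mathcal C$ has weight at least 3, since $O_0$ has no entry $\pm1$.

*A sparse basis.* The columns of the stacked matrix $\binom{W_0}{\tilde W_0}$ lie in $\mathcal C$. They span it, because $W_0$ has rank $q$. Their total weight is at most $2(d+1)q$. Choose a basis among them.

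Every element of $\mathcal C$ is a sum of circuits supported inside its own support, by induction on the weight. So each basis vector can in turn be replaced by one such circuit while preserving linear independence. We obtain a basis of $q$ circuits with

$$\text{total weight}\le2(d+1)q. \tag{1}$$

*Counting.* Call a basis circuit **short** if its weight is at most $6d$. If two short circuits overlapped, their supports would together have at most $12d-1\le k-1$ elements. Proposition 2 excludes this.

The short circuits are therefore disjoint. Each uses at least 3 of the $2q$ coordinates, so their number $m$ is at most $2q/3$. Hence

$$\text{total weight}\ge3m+(6d+1)(q-m)\ge2q+\frac{(6d+1)q}{3}>2(d+1)q .$$

This contradicts (1). ∎

**Theorem 5.** The true graph $G$ is a candidate, and $T(G,S)=0$ for all $S$.

Conversely, suppose that a candidate $H$ has $T(H,S)=0$ for all $S$. Its population regressions define an acyclic linear SEM with $k$-wise independent errors. Theorem 4 applies, with $\lfloor k/12\rfloor$ as the indegree bound in case (ii). So the regression coefficients equal $B$, and $H$ contains $G$. Thus $G$ is the unique candidate with the fewest edges among those with all $T(H,S)=0$.

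It remains to control estimation error.

- At each point $z$, an empirical characteristic function has mean squared error at most $1/n$.
- Finite fourth moments give least squares coefficient errors of order $O_P(n^{-1/2})$.
- Since $|e^{\mathrm ix}-e^{\mathrm iy}|\le|x-y|$, using fitted residuals changes each empirical characteristic function by at most $\|z\|\,O_P(n^{-1/2})$, uniformly in $z$.

Hence $\widehat T=T+O_P(n^{-1/2})$ for each of the finitely many pairs $(H,S)$. With probability tending to one, the threshold $n^{-1/4}$ classifies all of them correctly. ∎

## Appendix E - Proof of Proposition 3

Let $O$ be $q\times q$. Let $\mathcal V$ be the set of vectors of weight at most $k$, and let $\tilde{\mathcal V}=\{t:Ot\in\mathcal V\}$. By assumption, $\mathcal V\cap\tilde{\mathcal V}=\{0\}$.

**Step 1: Separating polynomials.**

Let $P_1,\dots,P_r$ and $Q_1,\dots,Q_s$ be linear subspaces with $P_a\cap Q_b=\{0\}$ for all $a,b$. Fix a coordinate $t_i$. Choose linear forms $l_{ab}$ that equal $t_i$ on $P_a$ and vanish on $Q_b$. For $N\ge rs$, put

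$$u(t)=t_i^{N-rs}\Big[t_i^{rs}-\prod_{a=1}^r\Big(t_i^s-\prod_{b=1}^sl_{ab}(t)\Big)\Big].$$

This real polynomial is homogeneous of degree $N$. It equals $t_i^N$ on every $P_a$ and vanishes on every $Q_b$.

For $K\subset\{1,\dots,q\}$ with $|K|<k$, consider two subsets of $\mathbb R^{K^c}$:

- $\mathcal V_K$, the vectors of weight at most $k-|K|$;
- $\tilde{\mathcal V}_K=\{t_{K^c}:t\in\tilde{\mathcal V}\}$.

Both are finite unions of subspaces. They meet only at $0$, because $t_{K^c}\in\mathcal V_K$ implies $t\in\mathcal V$.

So for each $i\notin K$ there is a homogeneous polynomial $u_{K,i}(t_{K^c})$ of degree $N$ that equals $t_i^N$ on $\mathcal V_K$ and vanishes on $\tilde{\mathcal V}_K$. Fix one even $N\ge4$ that works for all $K$ and $i$, both for $O$ and for $O^\top$.

**Step 2: A correction seen only by the first set of coordinates.**

Let $\gamma$ be the standard normal density on $\mathbb R$. Let $b$ be an even, smooth, compactly supported function with integral $1$, and put $c=\gamma-b$. Write $\hat f(t)=\int e^{\mathrm i\langle t,x\rangle}f(x)\,dx$, so that $\hat c(0)=0$. For $0<\delta<1$, define

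$$\phi(s)=\hat\gamma(s)+\delta s^N\hat b(s),$$

$$\hat E(t)=\sum_{|K|<k}\ \prod_{j\in K}\hat c(t_j)\prod_{j\notin K}\hat b(t_j)\Big[\prod_{i\notin K}\big(1+\delta u_{K,i}(t_{K^c})\big)-1\Big].$$

The bracket is a real polynomial with only even-degree terms, and its coefficients are $O(\delta)$. It depends only on $t_{K^c}$, so on inversion it differentiates only the factors $b$. The function $c$ and each derivative of $b$ are bounded in absolute value by multiples of $\gamma$. Hence $E$ is real and smooth, and

$$|E|\le C\delta\,\gamma^{\otimes q} \tag{2}$$

for a constant $C$ independent of $\delta$.

On $\tilde{\mathcal V}$ every bracket vanishes, so $\hat E=0$ there.

Now take $t\in\mathcal V$. The term indexed by $K$ vanishes unless $t_j\ne0$ for all $j\in K$. In that case $t_{K^c}\in\mathcal V_K$. So each $u_{K,i}$ may be replaced by $t_i^N$.

After this replacement, terms with $|K|\ge k$ may be added at no cost. For such $K$, either some $t_j$ with $j\in K$ is zero, or $t_{K^c}=0$. Summing over all $K$ gives

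$$\hat E(t)=\prod_{j=1}^q\phi(t_j)-e^{-\|t\|^2/2},\qquad t\in\mathcal V. \tag{3}$$

**Step 3: The density.**

Construct $\tilde E$ in the same way with $O^\top$ in place of $O$. It satisfies (2) and (3), and its Fourier transform vanishes at $Ot$ for every $t\in\mathcal V$. Set

$$f(x)=\gamma^{\otimes q}(x)+E(x)+\tilde E(Ox).$$

For small $\delta$, (2) places $f$ between $\frac12\gamma^{\otimes q}$ and $\frac32\gamma^{\otimes q}$. The Fourier transforms of both corrections vanish to order at least $N$ at $0$. So $f$ is a probability density with mean zero and identity covariance. By (3),

$$\hat f(t)=\prod_j\phi(t_j)\quad\text{on }\mathcal V,\qquad\hat f(t)=\prod_j\phi\big((Ot)_j\big)\quad\text{on }\tilde{\mathcal V}.$$

Thus, for $\xi\sim f$, both $\xi$ and $O\xi$ are $k$-wise independent. Every coordinate has density $\gamma+(-1)^{N/2}\delta\,b^{(N)}$. This agrees with $\gamma$ outside a compact set but not everywhere, so it is not Gaussian. ∎

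## Appendix F - Proofs of Lemma 6 and Corollary 7

**Lemma 6.** Let $q=d+1$. Each minor is an analytic function on the connected manifold $SO(q)$, and it is nonzero at some signed permutation matrix. So there are matrices $O\in SO(q)$ arbitrarily close to $I$ with all minors nonzero.

Suppose that $t\ne0$ and $Ot$ both had weight at most $k$. Then $Ot$ would vanish on at least $q-k\ge k$ coordinates, making some $k\times k$ submatrix of $O$ singular. So Proposition 3 applies and provides $\xi$.

Factor $O=U^{-1}L$, with $L$ lower triangular, $U$ upper triangular, and both close to $I$. Set

$$X=L\xi=U(O\xi).$$

These two expressions are $k$-wise LiNGAMs with opposite causal orderings. Their errors are $\operatorname{diag}(L)\,\xi$ and $\operatorname{diag}(U)\,O\xi$. The covariance $LL^\top$ is close to $I$.

The matrices $L^{-1}$ and $U^{-1}$ are the left factors in the triangular factorizations $O^\top=L^{-1}U$ and $O=U^{-1}L$. Up to column scaling, their entries in the relevant triangles are ratios of minors of $O$. These entries are all nonzero, so both graphs are complete.

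Finally, add $p-q$ isolated nodes with independent errors distributed as $\xi_1$. ∎

**Corollary 7.** The two bounds are Lemma 6 and Theorem 4.

For $p=4$, take $O$ and $\xi$ from the Example. Gaussian elimination with pivoting gives $PO=U^{-1}L$ for some permutation matrix $P$. Then $X=L\xi=U(PO\xi)$ has two 3-wise LiNGAM representations with opposite orderings.

If their graphs agreed, both would be empty. Then $PO$ would be diagonal, which is false. Hence $k^*(4,3)=4$. ∎
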